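# Certifiable Coverage under Treatment Feedback: A Sharp Limit for Small Tilts of an Estimated Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Consistent Conformal Prediction (SCCP) calibrates prediction sets that influence treatment by reweighting historical trajectories. Its guarantee assumes that the estimated weights are consistent. We ask how far this assumption can be relaxed when, as in its synthetic benchmark, each threshold applies a known exponential tilt of size at most $\theta$ to the historical policy. Our lower bounds hold for every procedure and sample size, in a model with a nonatomic baseline state, history-dependent dynamics and no smoothness. If the fitted policy is accurate within a factor $e^{\pm\eta}$ at each of $T$ stages, with $\theta,\eta\le1$, the worst-case gap between true and certifiable coverage has order $\min\{1,\theta\sqrt T,\eta\theta T\}$. We also find an exact limit. Suppose that $\theta\to0$, $\eta/\theta\to\infty$, the accumulated variance of the tilts tends to $v$, and historical coverage given the state and treatment tends to $p$. Then certifiable coverage tends to $\Phi(\Phi^{-1}(p)-\sqrt v)$. An unweighted procedure attains this limit and is valid in finite samples without any accuracy assumption. In this regime, knowing that the fitted policy is uniformly consistent does not improve what can be certified.

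## 1 Introduction

A prediction set shown to a clinician can change treatment, and with it the outcome that the set should cover. SCCP (Anonymous, 2027) addresses this by choosing thresholds $\boldsymbol q=(q_0,\dots,q_{T-1})$ so that

$$\mathbb P_{P_{\boldsymbol q}}\{R_t\le q_t\}\ge1-\alpha\qquad\text{at every stage }t,\tag{1}$$

where $R_t$ is the nonconformity score and $P_{\boldsymbol q}$ is the trajectory law induced by the thresholds. It estimates the left-hand side with products of treatment-probability ratios. For fixed $T$, consistent estimation of these products gives asymptotic coverage.

Historical treatment probabilities are rarely known. Consider a display that slightly raises the odds of escalation at each of many decisions. Each ratio is close to one, and a good treatment model makes only a small error in it. These errors can nevertheless share a sign for a given patient and accumulate over the stay.

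Two questions follow. *(i) How accurate must the fitted policy be for any method to recover deployment coverage? (ii) What coverage can still be certified when it is less accurate than that?*

The main regime is $\theta\asymp T^{-1/2}$, where feedback can have an effect of constant order while the true weights have bounded variance. There, the per-decision error must be $o(T^{-1/2})$ in the worst case. When the error is much larger, and the scores appear unrelated to state and treatment, the answer to the second question is the Gaussian curve

$$\Psi(p,v):=\Phi\big(\Phi^{-1}(p)-\sqrt v\big).\tag{2}$$

Here $\Phi$ is the standard normal distribution function, $p$ is historical coverage, and $v$ is the accumulated variance of the tilts. At $v=1$, a set with 90% historical coverage can be certified only at 61%, even with unlimited data.

### 1.1 Our contribution

The results concern the model of Section 2 and have three parts.

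First, we construct laws that cannot be distinguished from a given historical law, have almost the same treatment probabilities, and lose coverage at deployment (Proposition 1). They have neither unmeasured confounding nor a failure of overlap.

Second, we give a calibration rule that uses the fitted policy only through its squared prediction error and is valid under every historical law (Proposition 2). For small tilts, under the convergence conditions of Proposition 3, the two bounds meet at (2).

Third, we determine the worst-case order of the loss for every horizon (Proposition 4). For a homogeneous model with a monotone response, we also identify the smallest certifiable schedule in the long-horizon limit (Proposition 5). It solves a differential equation, because raising a threshold to guard against feedback produces more feedback.

## 2 Preliminaries

### 2.1 Recap: self-consistent calibration

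At stage $t=0,\dots,T-1$, a patient in state $S_t$ receives a treatment $A_t$ from a finite set $\mathcal A$ and has outcome $Y_{t+1}$. The score $R_t$ is a fixed function of $(S_t,A_t,Y_{t+1})$. All spaces are standard Borel, and $S_t$ records the whole history before $A_t$. We observe $N$ independent trajectories from a historical law $P$, whose policy is $\mu_t(a\mid s)$.

Fix a treatment intensity $c:\mathcal A\to[0,1]$. Threshold $q$ leaves the transition kernels unchanged and replaces the policy by

$$\pi_{t,q}(a\mid s)\propto\mu_t(a\mid s)\,e^{\theta_t(q)c(a)},\qquad|\theta_t(q)|\le\theta,\quad 0<\theta\le1.\tag{3}$$

The response $\theta_t(\cdot)$ is known, but $\mu$ is not. The synthetic benchmark of Anonymous (2027, Appendix D.1) has this form with $\theta=0.8$ after rescaling $c$. Its cap of 3 on the ratio never binds, since $e^{0.8}<3$.

For a schedule $\boldsymbol q$, write $\theta_h=\theta_h(q_h)$ and $E_t=\{R_t\le q_t\}$. Deployment coverage is

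$$\mathrm{Cov}_t(\boldsymbol q;P)=\mathbb E_P[W_t\mathbf 1_{E_t}],\qquad W_t=\prod_{h\le t}\frac{e^{\theta_hc(A_h)}}{\sum_a\mu_h(a\mid S_h)e^{\theta_hc(a)}}.\tag{4}$$

Overlap holds automatically. Moreover $\mathbb E_PW_t^2\le e^{\theta^2T/4}$ (Appendix A), so bounded $\theta^2T$ rules out exploding variance.

### 2.2 Calibration with an estimated policy

Let $\widehat\mu$ be a fixed, strictly positive fitted policy. Let $\mathcal M(\eta,m)$ contain the laws whose policies satisfy

$$e^{-\eta}\le\mu_t(a\mid s)/\widehat\mu_t(a\mid s)\le e^{\eta}\qquad\text{for all }s,a\tag{5}$$

at all but at most $m$ stages. Write $\mathcal M(\eta)=\mathcal M(\eta,0)$, and let $\mathcal M_{\rm all}$ contain all laws.

We evaluate procedures at a *reference law* $P^\circ$ whose policy is exactly $\widehat\mu$. The fit is then perfect, although the analyst does not know this. Throughout, $S_0$ is nonatomic under $P^\circ$, and $\mathbb E^\circ$ denotes expectation under this law. Define the accumulated variance

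$$V_t=\sum_{h\le t}\theta_h^2\,\mathrm{Var}_{a\sim\widehat\mu_h(\cdot\mid S_h)}\,c(a).$$

**Certification objective.** Let $P^\circ\in\mathcal M$. A level $b\in[0,1]$ is *certifiable* if, for some $N$, there is a $[0,1]$-valued function $\phi$ of $N$ trajectories with

$$\mathbb E^\circ\phi>\sup\{\mathbb E_P\phi:\ P\in\mathcal M,\ \mathrm{Cov}_t(\boldsymbol q;P)<b\},\tag{6}$$

where $\sup\emptyset=0$. Let $\mathrm{Cert}_t(\boldsymbol q;\mathcal M)$ be the supremum of the certifiable levels. It is at most $\mathrm{Cov}_t(\boldsymbol q;P^\circ)$ and cannot increase as $\mathcal M$ grows.

The definition is generous. The test may depend on $P^\circ$, refit the policy and use any amount of data, and its power need only exceed its size. An upper bound on $\mathrm{Cert}_t$ therefore has two consequences.

**Calibration.** Suppose that under every $P\in\mathcal M$, a procedure returns a schedule with some stagewise coverage below $b$ with probability at most $\delta$. Under $P^\circ$, it then returns any given $\boldsymbol q$ with $\mathrm{Cert}_t(\boldsymbol q;\mathcal M)<b$ with probability at most $\delta$. To see this, let $\phi$ be the probability of returning $\boldsymbol q$. Hence, for fixed $T$ and finite grids, any procedure satisfying the guarantee of SCCP uniformly over $\mathcal M$ avoids all schedules with $\min_t\mathrm{Cert}_t<1-\alpha$, with $P^\circ$-probability tending to one.

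**Estimation.** If $0<2d<\mathrm{Cov}_t(\boldsymbol q;P^\circ)-\mathrm{Cert}_t(\boldsymbol q;\mathcal M)$, every coverage estimator $\widehat C$ errs by at least $d$ with worst-case probability at least $1/2$. This follows by taking $\phi=\mathbf 1\{\widehat C>\mathrm{Cov}_t(\boldsymbol q;P^\circ)-d\}$.

## 3 How existing methods handle policy error

**(i) Estimated weights.** Lei & Candès (2021) and Taufiq et al. (2022) bound coverage loss by the $L^1$ error of the weights. SCCP assumes that this error vanishes. In our model such arguments give a loss of order $\eta\theta T$. They do not say whether another method could avoid it.

**(ii) Robust calibration and sensitivity analysis.** Cauchois et al. (2024) protect against a divergence ball, and Jin et al. (2023) against bounded likelihood ratios. For binary treatment, (3) is the incremental intervention of Kennedy (2019). Shen et al. (2026) study it under unmeasured confounding and express sharp longitudinal bounds as an optimization problem. Their tilt acts on the observed propensity, whereas ours acts on the unknown policy that clinicians follow. Sensitivity models also prescribe the possible shifts in advance. Here we determine which shifts the historical data fail to exclude.

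**(iii) Lower bounds.** Aldirawi et al. (2026) determine the sampling error of conformal risk control with nonmonotone losses. Mahrous & Di Pietro (2026) bound excess miscoverage from below at a performative equilibrium. Our concern is the accumulation of policy error along a trajectory. The class (5) follows the structure-agnostic viewpoint of Balakrishnan et al. (2023).

Several tools are borrowed. Hiding a variable in fine cells of a covariate is a standard device (Robins & Ritov, 1997; Barber, 2020). The curve (2) is the trade-off function of Gaussian differential privacy, where it arises from a central limit theorem (Dong et al., 2022). Dong et al. (2020) study compositions of exponential tilts. Our validity proof is a Lindeberg argument with a variance budget, in the spirit of Bick (1995). The hard family is inspired by noncanonical representations of Brownian motion (Jeulin & Yor, 1990), and its analysis uses a one-dimensional case of the inequality of Bakry & Ledoux (1996). The main new fact is that the entire Gaussian loss can be realized with vanishing policy error and no detectable change in the data.

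## 4 Method

### 4.1 Limiting the certifiable coverage

Give each patient a number $u$ that tilts the historical treatment probabilities by $u\theta_h$ at stage $h$. Adjust the intercepts so that averaging over $u$, given the history, returns $\widehat\mu$ exactly. Deployment then makes a patient with value $u$ receive treatment as if the value were $u+1$.

Now let miscoverage occur when $u$ is smaller than the treatment record suggests. The record locates $u$ to within about $V_t^{-1/2}$, so deployment shifts this comparison by $\sqrt{V_t}$ standard deviations. Finally, make $u$ an irregular function of $S_0$. This leads to the following bound, proved in Appendices A.1 and A.2.

**Proposition 1 (Limit on certification).** *For every reference law, schedule, $\eta>0$ and $0\le m\le t$,*

$$\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta,m))\le\mathbb E^\circ\,\Psi\big(P^\circ(E_t\mid S_{t-m},A_{t-m}),\,e^{-\eta}V_{t-m}\big)+\frac\theta\eta+\frac{\theta\sqrt m}{4}.$$

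### 4.2 Calibration without weights

Let $\widehat c_h(s)=\sum_a\widehat\mu_h(a\mid s)c(a)$, and define the observable squared error

$$B_t=\sum_{h\le t}\theta_h^2\big(c(A_h)-\widehat c_h(S_h)\big)^2.$$

A mean squared error is never smaller than the corresponding variance. Thus $B_t$ limits how much the tilts can move a trajectory, however poor the fit is. Put

$$\varepsilon(v)=3\theta e^{4\theta}\big\{2+2\sqrt v+\log(2+v/\theta^2)\big\},$$

which is $O(\theta\log(1/\theta))$ for fixed $v$ as $\theta\to0$.

**Proposition 2 (Coverage under every historical law).** *For every $P$, schedule, stage and $v\ge0$,*

$$\mathrm{Cov}_t(\boldsymbol q;P)\ge\Psi\big(P(R_t\le q_t,\ B_t\le v),\,v\big)-\varepsilon(v).$$

The proof is in Appendix A.3.

**Empirical calibration.** Suppose the grids give $M$ candidate prefixes in total, and set $\Delta=\sqrt{\log(2M/\delta)/(2N)}$. Let $\widehat p_t(v)$ be the fraction of trajectories with $R_t\le q_t$ and $B_t\le v$. Define

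$$\widehat{\mathrm{Cert}}_t(\boldsymbol q)=\sup_{v\ge0}\Big\{\Psi\big((\widehat p_t(v)-\Delta)_+,v\big)-\varepsilon(v)\Big\}.\tag{7}$$

Proceed in treatment order, taking the smallest threshold with $\widehat{\mathrm{Cert}}_t\ge1-\alpha$. Report failure if there is none.

An empirical distribution function has uniform error above $\Delta$ with probability at most $2e^{-2N\Delta^2}$ (Massart, 1990). For each prefix, apply this to the variable equal to $B_t$ on $E_t$ and to $+\infty$ otherwise. A union bound and Proposition 2 then show that, under every $P$ and with probability at least $1-\delta$, any returned schedule satisfies (1).

### 4.3 Sharpness

The two bounds agree when feedback accumulates through many small tilts.

**Proposition 3 (Sharp limit).** *Consider any sequence of problems, schedules and stages $t\ge m$ with*

$$\theta\to0,\qquad\eta/\theta\to\infty,\qquad\theta^2m\to0.$$

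*Suppose that, in $P^\circ$-probability, $V_t\to v$ and $P^\circ(E_t\mid S_{t-m},A_{t-m})\to p$, for constants $v\ge0$ and $p\in[0,1]$. Then*

$$\lim\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta,m))=\lim\mathrm{Cert}_t(\boldsymbol q;\mathcal M_{\rm all})=\Phi\big(\Phi^{-1}(p)-\sqrt v\big).$$

*If also $\Delta\to0$, then $\widehat{\mathrm{Cert}}_t(\boldsymbol q)\ge\Psi(p,v)-o_{P^\circ}(1)$.*

The proof is in Appendix A.4. The case $m=0$ includes *pivotal* scores, whose law given $(S_t,A_t)$ is fixed. A scale-normalized score is pivotal when its location-scale model is correct. Feedback then has no effect on coverage under $P^\circ$, yet the full loss (2) cannot be excluded. The case $m>0$ includes processes whose scores forget the distant past, at the cost of waiving (5) at $m$ stages.

The next result identifies the accuracy at which weighting becomes useful. Its proof is in Appendix A.5.

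**Proposition 4 (Order of the loss).** *Let $0<\eta\le1$, $n=t+1$ and $r=\min\{1,\theta\sqrt n,\eta\theta n\}$. For every reference law and schedule,*

$$\mathrm{Cov}_t(\boldsymbol q;P^\circ)-\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta))\le2r.$$

*If $P^\circ(E_t\mid S_t,A_t)=p$ and $V_t\ge sn\theta^2$ almost surely, for constants $p\in(0,1)$ and $s>0$, the same difference is at least $e^{-8}sp(1-p)^2\,r$.*

Fair binary treatments, constant tilts and pivotal scores meet these conditions with $s=1/4$. For such a reference law and $\theta\asymp T^{-1/2}$, the final-stage loss vanishes if and only if $\eta\sqrt T\to0$. When $\eta\sqrt T\to\infty$, Proposition 3 shows that assuming (5) gives no asymptotic gain, even if $\eta\to0$.

### 4.4 The smallest certifiable schedule

The variance $V_t$ depends on the thresholds, so the correction must itself be self-consistent. Suppose that $P^\circ(R_t\le q\mid S_t,A_t)=F(q)$ at every stage, for a continuous distribution function $F$ that is strictly increasing on the range of thresholds. Index thresholds by $x=\Phi^{-1}(F(q))\in\mathbb R$, without a grid, and put $z=\Phi^{-1}(1-\alpha)$.

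**Proposition 5 (Smallest certifiable schedule).** *In this setting, suppose that $\mathrm{Var}_{\widehat\mu_t(\cdot\mid S_t)}c=s>0$ and $\theta_t(q)=g(x)/\sqrt T$. Here $g$ is bounded, continuous, nonnegative and nondecreasing, with $g(z)>0$. Let $v$ solve*

$$v'(\tau)=s\,g\big(z+\sqrt{v(\tau)}\big)^2,\qquad v(0)=0.\tag{8}$$

*Let $T\to\infty$ with $\eta\sqrt T\to\infty$. Every schedule with $\min_t\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta))\ge1-\alpha$ satisfies*

$$x_t\ge z+\sqrt{v(t/T)}-o(1).$$

*Some schedule with $\min_t\mathrm{Cert}_t(\boldsymbol q;\mathcal M_{\rm all})\ge1-\alpha$ satisfies $x_t=z+\sqrt{v(t/T)}+o(1)$. Both error terms are uniform in $t$.*

The proof is in Appendix A.6. An analyst who knew $P^\circ$ would simply use $x_t=z$ throughout.

## 5 Illustrations

**Size of the loss.** Table 1 evaluates the limiting formula.

*Table 1: Limiting values for a 90% target.*

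| $\sqrt v$ | 0.25 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|
| Certifiable coverage of the historical 90% set | 84.9% | 78.3% | 61.1% | 41.4% |
| Historical level needed to certify 90% | 93.7% | 96.3% | 98.9% | 99.7% |

**The correction amplifies itself.** Take $g(x)=\min\{g_1,\,g_0+L(x-z)_+\}$ with $0<g_0<g_1$ and $L>0$, and let $\sigma=\sqrt v$. Until the cap is reached, (8) gives $\sigma'\ge sg_0L+sL^2\sigma/2$. Therefore

$$\sigma(\tau)\ge\frac{2g_0}{L}\big(e^{sL^2\tau/2}-1\big).$$

Freezing the response at $g_0$ would give only $g_0\sqrt{s\tau}$. Self-consistency turns square-root growth of the required correction into exponential growth.

**Reweighting can be worse than ignoring feedback.** Take binary treatments with $c(a)=a$, $\widehat\mu=1/2$, constant tilt $\theta$ and threshold grid $\{1,2\}$. A baseline subgroup of mass $\beta$ has treatment probability $1/2+\eta/4$ and score 1. All other patients have probability $1/2$ and score 2. For $\eta\le1$, this law belongs to $\mathcal M(\eta)$.

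With $\widehat\mu$ substituted into (4), the normalized estimate of final-stage coverage at threshold 1 converges, as $N\to\infty$, to

$$\frac{\beta\rho^T}{\beta\rho^T+1-\beta},\qquad\rho=1+\tfrac\eta2\tanh(\theta/2).$$

For $\theta=T^{-3/5}$ and $\eta=T^{-1/5}$, this tends to one. The plug-in rule therefore accepts a threshold whose true coverage is $\beta$. In contrast, ignoring feedback has bias at most $\theta\sqrt T/4\to0$ under every law.

## 6 Discussion & Future Work

The weight-consistency assumption of SCCP cannot be replaced, uniformly in the horizon, by consistency at each decision. With tilts of order $T^{-1/2}$, the required accuracy is $o(T^{-1/2})$. Well above that scale, and for pivotal scores, an optimal certificate needs the treatment model only through its squared error.

Two problems remain open. One is the exact constant when $\eta\sqrt T$ has a finite positive limit. The other is the sharp bound when the distant past remains predictive of the score. Propositions 1 and 2 both apply in that case, but they need not agree.

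# Appendix

## A Mathematical Proofs

Write $\varphi=\Phi'$. With $\Psi(0,v)=0$ and $\Psi(1,v)=1$, the function $\Psi$ is continuous on $[0,1]\times[0,\infty)$. It is nondecreasing in $p$ and nonincreasing in $v$. We use two facts about tilting a distribution on $\mathcal A$ by $e^{dc(a)}$.

**(T1)** Each probability changes by a factor in $[e^{-|d|},e^{|d|}]$.

**(T2)** The second derivative of the log-normalizer is the tilted variance of $c$, which is at most $1/4$. The Kullback–Leibler divergence is therefore at most $d^2/8$, and the likelihood ratio has second moment at most $e^{d^2/4}$. By the chain rule and Pinsker's inequality, switching on the tilts at $j$ stages changes any probability by at most $\theta\sqrt j/4$.

### A.1 The hard family

Fix $\boldsymbol q$, $t$, $k=t-m$ and $0<\kappa\le\eta/\theta$.

**Treatment probabilities.** For $h\le k$ and $u\in\mathbb R$, we construct

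$$\mu_h^u(a\mid s)\propto e^{\beta_h(a,s)+u\theta_hc(a)},\qquad L_h(u)=\prod_{j\le h}\frac{\mu_j^u(A_j\mid S_j)}{\widehat\mu_j(A_j\mid S_j)},\qquad L_{-1}=1,$$

so that $L_h/\kappa$ is a probability density on $[0,\kappa]$ for every history.

Suppose this holds for $L_{h-1}$, which is determined by $S_h=s$. Over vectors $\beta\in\mathbb R^{\mathcal A}$ with one designated coordinate equal to zero, minimize

$$\frac1\kappa\int_0^\kappa\log\Big(\sum_ae^{\beta_a+u\theta_hc(a)}\Big)L_{h-1}(u)\,du-\sum_a\widehat\mu_h(a\mid s)\beta_a.$$

This function is strictly convex and is at least $(\max\beta-\min\beta)\min_a\widehat\mu_h(a\mid s)-\eta$. It therefore has a unique minimizer $\beta_h(\cdot,s)$, which is measurable in $s$. The first-order conditions, together with the fact that probabilities sum to one, give

$$\frac1\kappa\int_0^\kappa\mu_h^u(a\mid s)L_{h-1}(u)\,du=\widehat\mu_h(a\mid s)\qquad\text{for all }a.\tag{A1}$$

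Hence $L_h/\kappa$ is a density, which completes the induction.

By (A1), $\widehat\mu_h$ is an average of the policies $\mu_h^{u'}$ with $u'\in[0,\kappa]$. Fact (T1) then gives

$$e^{-\eta}\widehat\mu_h\le\mu_h^u\le e^\eta\widehat\mu_h\qquad(0\le u\le\kappa).\tag{A2}$$

Put $H=(S_k,A_k)$, $L=L_k$ and $\ell=\log L$. For every real $u$, $L(u)$ is the density of $H$ under policy $\mu^u$ and the reference transitions, relative to $P^\circ$. In particular, $\mathbb E^\circ L(u)=1$. Differentiation gives

$$\ell'(u)=\sum_{h\le k}\theta_h\big(c(A_h)-\mathbb E_{\mu_h^u}c\big),\qquad\ell''(u)=-\sum_{h\le k}\theta_h^2\,\mathrm{Var}_{\mu_h^u}c.\tag{A3}$$

Since $\mathrm{Var}\,c=\min_y\mathbb E(c-y)^2$, (A2) implies $\ell''\le-e^{-\eta}V_k$ on $[0,\kappa]$.

**Outcomes.** Let $p_H=P^\circ(E_t\mid H)$. Define $G(x)=\kappa^{-1}\int_x^\kappa L(u)\,du$ on $[0,\kappa]$, and $G(x)=0$ for $x>\kappa$. Let $x_H\in[0,\kappa]$ solve $G(x_H)=p_H$. For $u\in(0,\kappa)$, define

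$$\frac{dP^u}{dP^\circ}=L(u)\left[\mathbf 1\{u>x_H\}\frac{\mathbf 1_{E_t}}{p_H}+\mathbf 1\{u\le x_H\}\frac{\mathbf 1_{E_t^c}}{1-p_H}\right].\tag{A4}$$

A term with zero denominator has zero indicator and is omitted.

The bracket has conditional mean one given $H$. Thus $P^u$ is a probability law with the reference baseline distribution and with policy $\mu^u$ through stage $k$. The density is determined by $S_{t+1}$, so the policy after stage $t$ is $\widehat\mu$. It follows from (A2) that $P^u\in\mathcal M(\eta,m)$.

The choice of $x_H$ gives

$$\frac1\kappa\int_0^\kappa\frac{dP^u}{dP^\circ}\,du=1\qquad P^\circ\text{-almost surely}.\tag{A5}$$

Tilting $\mu_h^u$ by $\theta_h$ produces exactly $\mu_h^{u+1}$. If the tilts are applied only through stage $k$, the coverage in $P^u$ is therefore

$$\mathbb E^\circ\big[L(u+1)\mathbf 1\{u>x_H\}\big].\tag{A6}$$

**Lemma 1 (Indistinguishability).** *We have*

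$$\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta,m))\le\bar b:=\frac1\kappa\int_0^\kappa\mathrm{Cov}_t(\boldsymbol q;P^u)\,du.$$

*Proof.* Partition the baseline space into $J$ cells of equal probability. Draw $U_1,\dots,U_J$ independently and uniformly from $(0,\kappa)$. Let $P^{\boldsymbol U}$ agree with $P^{U_j}$ on trajectories that start in cell $j$. The state records the cell, so every realization of $P^{\boldsymbol U}$ belongs to $\mathcal M(\eta,m)$.

If $N$ trajectories start in distinct cells, their joint density relative to $(P^\circ)^N$, averaged over $\boldsymbol U$, equals one by (A5). Hence every test satisfies

$$\mathbb E_{\boldsymbol U}\mathbb E_{P^{\boldsymbol U}}\phi\ge\mathbb E^\circ\phi-N^2/J.$$

The coverage of $P^{\boldsymbol U}$ is an average of $J$ independent $[0,1]$-valued variables and has mean $\bar b$. For $b>\bar b$, Chebyshev's inequality gives

$$\mathbb E^\circ\phi\le\sup_{P\in\mathcal M(\eta,m):\ \mathrm{Cov}_t<b}\mathbb E_P\phi+\frac1{4J(b-\bar b)^2}+\frac{N^2}J.$$

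Letting $J\to\infty$ shows that $b$ is not certifiable. □

### A.2 Proof of Proposition 1

We include a short proof of the known isoperimetric bound that we need.

**Lemma 2.** *Let $f$ be a smooth positive density on $[0,\kappa]$ with $(\log f)''\le-\lambda\le0$, and let $G$ be its upper tail function. Then $G(x+1)\le\Psi(G(x),\lambda)$ for all $x\in[0,\kappa]$.*

*Proof.* The cases $\lambda=0$, $x=0$ and $x+1\ge\kappa$ are immediate. Let $I=\varphi\circ\Phi^{-1}$, which is concave and vanishes at 0 and 1.

Fix $y\in(0,\kappa)$. Taylor's theorem gives $f\le C f_0$, with equality at $y$, for some $C>0$ and some normal density $f_0$ of variance $1/\lambda$. Put $a=\int_y^\infty f_0$. Then

$$G(y)\le Ca,\qquad1-G(y)\le C(1-a),\qquad f(y)=C\sqrt\lambda\,I(a).$$

If $a\le G(y)$, concavity gives $I(a)\ge aI(G(y))/G(y)\ge I(G(y))/C$. If $a>G(y)$, it gives $I(a)\ge(1-a)I(G(y))/(1-G(y))\ge I(G(y))/C$.

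Thus $f\ge\sqrt\lambda\,I(G)$, which says that $(\Phi^{-1}\circ G)'\le-\sqrt\lambda$. Integrate from $x$ to $x+1$. □

*Proof of Proposition 1.* Take $\kappa=\eta/\theta$. The average of (A6) over $u$ is

$$\frac1\kappa\mathbb E^\circ\int_{x_H+1}^{\kappa+1}L(u)\,du\le\mathbb E^\circ G(x_H+1)+\frac1\kappa\int_\kappa^{\kappa+1}\mathbb E^\circ L(u)\,du.$$

The last term equals $1/\kappa=\theta/\eta$. Lemma 2, applied to $L/\kappa$, gives $G(x_H+1)\le\Psi(p_H,e^{-\eta}V_k)$. By (T2), restoring the tilts at stages $k+1,\dots,t$ adds at most $\theta\sqrt m/4$. Lemma 1 completes the proof. □

### A.3 Proof of Proposition 2

Let $D=E_t\cap\{B_t\le v\}$ and $p=P(D)$. The claim is trivial if $p=0$, and coverage equals one if $p=1$. Assume $0<p<1$.

**Stopping.** Let $J_h=\mathbf 1\{B_{h-1}\le v\}$, with $B_{-1}=0$. This indicator is determined by $S_h$. Let $\rho_h$ be the likelihood ratio for the tilt $J_h\theta_h$, and put

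$$w_h=\prod_{j\le h}\rho_j,\qquad b_h=J_h(B_h-B_{h-1}),\qquad y_h=v+2\theta^2-\sum_{j\le h}b_j.$$

Then $(w_h)$ is a mean-one martingale, and $w_t=W_t$ on $D$. We always have $0\le b_h\le\theta^2$ and $y_h\ge\theta^2$. When $J_h=1$, we also have $y_{h-1}\ge2\theta^2$.

By (T1), $\rho_h\in[e^{-\theta},e^\theta]$. As a function of $c(A_h)\in[0,1]$, it has Lipschitz constant at most $J_h|\theta_h|e^\theta$. Consequently,

$$\mathbb E[(\rho_h-1)^2\mid S_h]\le e^{2\theta}J_h\theta_h^2\,\mathrm{Var}(c(A_h)\mid S_h)\le e^{2\theta}\,\mathbb E[b_h\mid S_h].\tag{A7}$$

**A potential.** For $\xi,w,y>0$ and a standard normal $Z$, define

$$\psi(w,y)=\mathbb E\min\{we^{\sqrt yZ-y/2},\xi\}=w\Phi(-d)+\xi\Phi(d-\sqrt y),\qquad d=\frac{\log(w/\xi)+y/2}{\sqrt y}.$$

Jensen's inequality gives $\psi(w,y)\le\min\{w,\xi\}$. Write $x=\log w$ and $\gamma(x,y)=\varphi(d)/\sqrt y$. Direct differentiation gives

$$\psi_{ww}=-\gamma/w,\qquad\psi_y=-w\gamma/2,\qquad\gamma_y=(\gamma_x+\gamma_{xx})/2.$$

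Also $0\le\gamma\le y^{-1/2}$, $|\gamma_x|\le y^{-1}$ and $|\gamma_{xx}|\le y^{-3/2}$.

Suppose $y\ge2\theta^2$, $|x'-x|\le\theta$ and $y-\theta^2\le y'\le y$. Then $y'\ge\max\{y/2,\theta^2\}$, so

$$|\gamma(x',y')-\gamma(x,y)|\le\frac\theta y+\frac{\theta^2+\theta}{y}\le\frac{3\theta}y.\tag{A8}$$

**One stage.** Suppose $J_h=1$. Abbreviate $(w,y,\rho,b)=(w_{h-1},y_{h-1},\rho_h,b_h)$ and $\gamma=\gamma(\log w,y)$. Taylor's theorem and (A8) give

$$\psi(w\rho,y)-\psi(w,y)\ge w\psi_w(w,y)(\rho-1)-\tfrac12we^\theta(\rho-1)^2(\gamma+3\theta/y),$$

$$\psi(w\rho,y-b)-\psi(w\rho,y)\ge\tfrac12we^{-\theta}b\,(\gamma-3\theta/y).$$

Add these inequalities and condition on $S_h$. The linear term vanishes. Put $f(y)=y^{-1/2}+y^{-1}$. Using (A7) and $e^{3\theta}-e^{-\theta}\le4\theta e^{3\theta}$, we obtain

$$\begin{aligned}\mathbb E[\psi(w_h,y_h)-\psi(w_{h-1},y_{h-1})\mid S_h]&\ge-3\theta e^{3\theta}\,wf(y)\,\mathbb E[b\mid S_h]\\&\ge-3\theta e^{4\theta}\,\mathbb E[w_hb_hf(y_{h-1})\mid S_h].\end{aligned}$$

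The same inequality is trivial when $J_h=0$.

**Summation.** Since $f$ is decreasing, every path satisfies

$$\sum_{h\le t}b_hf(y_{h-1})\le\int_{\theta^2}^{v+2\theta^2}f(y)\,dy\le1+2\sqrt v+\log(2+v/\theta^2)=:\Gamma.$$

The martingale property lets us replace $w_h$ by $w_t$ in each expected error term. Hence

$$\mathbb E\min\{w_t,\xi\}\ge\psi(1,v+2\theta^2)-3\theta e^{4\theta}\Gamma.$$

Choose $\xi$ so that $d-\sqrt y=-\Phi^{-1}(p)$ at $(w,y)=(1,v+2\theta^2)$. Then $\psi(1,v+2\theta^2)=\Psi(p,v+2\theta^2)+\xi(1-p)$, and

$$\mathrm{Cov}_t\ge\mathbb E[w_t\mathbf 1_D]\ge\mathbb E\min\{w_t,\xi\}-\xi(1-p)\ge\Psi(p,v+2\theta^2)-3\theta e^{4\theta}\Gamma.$$

Finally, $\Psi(p,v+2\theta^2)\ge\Psi(p,v)-\theta$, and $\theta+3\theta e^{4\theta}\Gamma\le\varepsilon(v)$. □

### A.4 Proof of Proposition 3

**Upper limit.** Apply Proposition 1 with $\eta'=\min\{\eta,\sqrt\theta\}$, using $\mathcal M(\eta',m)\subseteq\mathcal M(\eta,m)$. We have $\eta'\to0$, $\theta/\eta'\to0$ and $0\le V_t-V_{t-m}\le\theta^2m/4\to0$. Bounded convergence gives

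$$\limsup\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta,m))\le\Psi(p,v).$$

**Lower limit.** Under $P^\circ$ and given $S_h$, the increment $B_h-B_{h-1}$ has mean $V_h-V_{h-1}$ and variance at most $\theta^2(V_h-V_{h-1})$. The martingale

$$\sum_{h\le t}\mathbf 1\{V_h\le v+1\}\big(B_h-B_{h-1}-V_h+V_{h-1}\big)$$

therefore has second moment at most $\theta^2(v+1)$. It equals $B_t-V_t$ when $V_t\le v+1$, so $B_t\to v$ in probability.

Fix $a>0$ and let $D=E_t\cap\{B_t\le v+a\}$. Then $P^\circ(D)\to p$. Suppose $a<p$. By Proposition 2, any law with coverage below $\Psi(p-a,v+a)-\varepsilon(v+a)$ has $P(D)\le p-a$. The test $\phi=\mathbf 1_D$ thus gives

$$\liminf\mathrm{Cert}_t(\boldsymbol q;\mathcal M_{\rm all})\ge\Psi(p-a,v+a).$$

Let $a\downarrow0$. The lower limit is trivial when $p=0$. Since $\mathrm{Cert}_t(\boldsymbol q;\mathcal M_{\rm all})\le\mathrm{Cert}_t(\boldsymbol q;\mathcal M(\eta,m))$, both limits follow.

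If $\Delta\to0$, then $N\to\infty$ and $\widehat p_t(v+a)-\Delta\to p$ in probability. Using the budget $v+a$ in (7) and letting $a\downarrow0$ proves the last assertion. □

### A.5 Proof of Proposition 4

Write $C^\circ=\mathrm{Cov}_t(\boldsymbol q;P^\circ)$.

**Upper bound on the loss.** The loss is at most one. By (T2), $|\mathrm{Cov}_t(\boldsymbol q;P)-P(E_t)|\le\theta\sqrt n/4$ for all $P$. The test $\mathbf 1_{E_t}$ therefore certifies every level below $C^\circ-\theta\sqrt n/2$.

Next, let $\widehat W_t$ be the weight (4) computed from $\widehat\mu$. Under (5), the total variation distance between $\mu_h$ and $\widehat\mu_h$ is at most $\eta$. Their log-normalizers consequently differ by at most $\eta(e^\theta-1)\le2\eta\theta$. For $P\in\mathcal M(\eta)$ we obtain

$$\mathbb E_P[\widehat W_t\mathbf 1_{E_t}]\le e^{2\eta\theta n}\,\mathrm{Cov}_t(\boldsymbol q;P),\qquad\mathbb E^\circ[\widehat W_t\mathbf 1_{E_t}]=C^\circ.$$

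The test $e^{-\theta n}\widehat W_t\mathbf 1_{E_t}$ certifies every level below $e^{-2\eta\theta n}C^\circ$, which is at least $C^\circ-2\eta\theta n$. Together these bounds show that the loss is at most $2r$.

**Lower bound on the loss.** Here $C^\circ=p$, and necessarily $s\le1/4$. Use Appendix A.1 with $m=0$ and

$$\Lambda=n\theta^2/4,\qquad\kappa=\min\{\eta/\theta,\ \Lambda^{-1/2},\ \Lambda^{-1}\}.$$

Then $r/4\le\kappa\Lambda\le1$. For $u\in[0,\kappa+1]$, (T1) and (A1) give $\mu_h^u\ge e^{-2}\widehat\mu_h$. By (A3),

$$\lambda\le-\ell''\le\Lambda\quad\text{on }[0,\kappa+1],\qquad\lambda:=4e^{-2}s\Lambda.$$

Draw $U$ uniformly from $(0,\kappa)$, and then draw $H$ with density $L(U+1)$ relative to $P^\circ$. By (A6), $\bar b=\mathbb P(U>x_H)$.

Given $H$, the density of $U$ is proportional to $f(u)\omega(u)$, where $f=L/\kappa$ and $\omega(u)\propto L(u+1)/L(u)$. Normalize $\omega(x_H)=1$. Since $(\log\omega)'\le-\lambda$, we have $\omega\le1$ above $x_H$ and $\omega(u)\ge1+\lambda(x_H-u)$ below it. The density $f$ has mass $p$ above $x_H$, so

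$$\mathbb P(U>x_H\mid H)\le\frac{p}{1+\lambda\int_0^{x_H}(x_H-u)f(u)\,du}.\tag{A9}$$

Call $H$ *regular* if $|\ell'|\le4/\kappa$ on $[0,\kappa]$. Given $U$, (A3) expresses $\ell'(U+1)$ as a sum of martingale differences with total variance at most $\Lambda$. With probability at least $3/4$, we therefore have $|\ell'(U+1)|\le2\sqrt\Lambda$. On this event $H$ is regular, because

$$\sup_{[0,\kappa]}|\ell'|\le2\sqrt\Lambda+\Lambda(\kappa+1)\le4/\kappa.$$

For regular $H$, we have $f\le e^4/\kappa$. Since $f$ has mass $1-p$ below $x_H$, the integral in (A9) is at least $\kappa(1-p)^2/(2e^4)$. Put $\zeta=\lambda\kappa(1-p)^2/(2e^4)\le1$. The right-hand side of (A9) is at most $p-p\zeta/2$ for regular $H$, and at most $p$ otherwise. Hence

$$p-\bar b\ge\tfrac38p\zeta\ge\tfrac3{16}e^{-6}sp(1-p)^2r\ge e^{-8}sp(1-p)^2r.$$

Lemma 1 completes the proof. □

### A.6 Proof of Proposition 5

Take $\theta=\|g\|_\infty/\sqrt T$. The variance $V_t=(s/T)\sum_{h\le t}g(x_h)^2$ is deterministic and uniformly bounded. Any sequence of schedules and stages has a subsequence along which $V_t$ and $\Phi(x_t)$ converge. Proposition 3 with $m=0$ therefore gives

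$$\mathrm{Cert}_t=\Phi(x_t-\sqrt{V_t})+o(1),$$

uniformly over schedules and stages, for both $\mathcal M(\eta)$ and $\mathcal M_{\rm all}$. Consequently there is a sequence $a_T\to0$, with $a_T\ge\theta$, such that for both classes

$$x_t-\sqrt{V_t}\ge z+a_T\ \Longrightarrow\ \mathrm{Cert}_t\ge1-\alpha\ \Longrightarrow\ x_t-\sqrt{V_t}\ge z-a_T.\tag{A10}$$

For $a\in\mathbb R$, define

$$v_{-1}^a=0,\qquad v_t^a=v_{t-1}^a+\frac sT\,g\Big(z+a+\sqrt{v_{t-1}^a}\Big)^2.$$

The linear interpolations in $t/T$ are uniformly Lipschitz. As $T\to\infty$ and $a\to0$, each limit point solves (8). The solution is unique, because separation of variables gives $\int_0^{v(\tau)}g(z+\sqrt y)^{-2}\,dy=s\tau$. By the Arzelà–Ascoli theorem, $\max_t|v_t^a-v(t/T)|\to0$.

If $\mathrm{Cert}_t\ge1-\alpha$ at every stage, (A10) gives $x_t\ge z-a_T+\sqrt{V_{t-1}}$. Monotonicity of $g$ and induction then yield $V_t\ge v_t^{-a_T}$. Substituting this into (A10) proves the lower bound.

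Conversely, set $x_t=z+2a_T+\sqrt{V_{t-1}}$. Then $V_t=v_t^{2a_T}$ and $\sqrt{V_t}\le\sqrt{V_{t-1}}+a_T$. The first condition in (A10) holds at every stage, and $x_t=z+\sqrt{v(t/T)}+o(1)$ uniformly. □

## B Limitations

The lower bounds concern validity that is uniform over a nonparametric class. They do not contradict the fixed-horizon result of SCCP, which assumes consistent weights. A correct parametric policy model, or a known finite Markov state, can exclude the hard laws.

The analysis covers exponential tilts of the true historical policy. It does not cover the mixture policies used in the clinical benchmarks of SCCP. Proposition 2 holds for all $\theta\le1$, but its unoptimized remainder is informative only for small tilts and is vacuous at the synthetic benchmark's value $\theta=0.8$. Table 1 reports limiting values, and no experiments were run.
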